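\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\df}{\widehat{\mathrm{df}}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\lo}{\lambda_{\mathrm{or}}}
\newcommand{\ub}{\bm u}
\newcommand{\vb}{\bm v}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\F}{_{\mathrm F}}
\newcommand{\HS}{_{\mathrm{HS}}}

\title{\Large\textbf{The Roughness of Degrees of Freedom\\ in Regularized Matrix Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nuclear norm regularized regression can be tuned by an information criterion built on the degrees of freedom formula of Zhou and Li. That formula looks smooth in the regularization parameter, but it jumps at every singular value. We determine how rough it is at the scales that decide the minimizer of AIC. Under an orthonormal design, the error of the criterion is locally a straight line, whose slope is asymptotically normal with a variance that grows logarithmically with the resolution. This gives the exact limit law of tuning by AIC. The selected parameter is asymptotically normal around the minimizer of the loss, and the regret is asymptotically an explicit multiple of a $\chi^2_1$ variable. For a $q\times q$ signal of fixed rank above the detection threshold, the multiple is of order $q^{1/5}\log q$. For a strong signal of rank proportional to $q$, it is only of order $\log q$. The same quantity gives the excess degrees of freedom caused by tuning.
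\end{abstract}

\section{Introduction}

Regression with a matrix covariate arises whenever each subject contributes an image or a multichannel recording. Zhou and Li (2012) proposed to estimate the coefficient matrix by penalizing its singular values, and to choose the regularization parameter $\lambda$ by an information criterion. For the nuclear norm under an orthonormal design, they derived an unbiased estimate $\df(\lambda)$ of the degrees of freedom. They described this estimate as continuous in $\lambda$, unlike the step function obtained for the lasso (Zou et al., 2007).

Taken literally the description is incorrect, since $\df$ drops by one whenever $\lambda$ crosses a singular value of the least squares estimate. Their plot nevertheless looks smooth, because for $q\times q$ matrices only $q$ unit jumps lie on a curve of height $q^2$. The minimizer of a criterion, however, depends on its fine structure. We therefore ask: \emph{how smooth is the degrees of freedom curve at the scales that decide the minimizer of AIC, and what is the resulting distribution of the selected parameter?}

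To see what is at stake, consider a strong $q\times q$ signal of rank about $0.03q$, with unit noise variance. The smallest risk along the path is of order $q^2$, and AIC estimates the loss with a random error of order $q$. Bounding this error uniformly in $\lambda$ cannot certify a regret below order $q$. We show that the regret is in fact asymptotic in law to about $0.95\,\chi_1^2\log q$.

We make three contributions. First, we show that the error of AIC is nearly linear on every short window, down to the spacing of the singular values. Its slope is asymptotically normal, with a variance that diverges logarithmically as the window shrinks. Second, we derive the limit laws of the selected parameter and of the regret, with explicit constants. They cover signals of fixed rank above the detection threshold, and strong signals of any rank from one to a fraction of the dimension. Third, we obtain the exact asymptotics of the excess risk and the excess degrees of freedom.

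Our results are related to two lines of work. The first concerns unbiased risk estimation. The divergence of spectral estimators was studied by Cand\`es et al.\ (2013), Hansen (2018), and Mazumder and Weng (2020). Donoho and Gavish (2014) found the minimax risk and threshold of singular value thresholding, and Bigot et al.\ (2017) gave first order limits of its risk estimate under spiked models. Tibshirani and Rosset (2019) introduced excess degrees of freedom. They computed it for linear shrinkage, and for entrywise soft thresholding they showed that it is nonnegative. Bellec and Zhang (2021) used the variance of Stein's risk estimate to obtain general oracle inequalities. We know of no published limit law for the tuned singular value threshold or its regret.

The second line concerns logarithmic fluctuations in random matrices (Gustavsson, 2005; Fyodorov et al., 2016), and we borrow two of its techniques. One is to obtain optimal resolvent bounds from moments of a loop equation (Johansson, 1998; Bourgade et al., 2022). The other is normal approximation by Gaussian integration by parts (Nourdin and Peccati, 2012; Lambert et al., 2019). They apply here because the error of AIC, like the error in a loop equation, is a Gaussian divergence.

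Section 2 sets up the model. Section 3 describes the degrees of freedom curve, and Section 4 gives the limit laws for tuning. Section 5 evaluates the constants, and Section 6 discusses the scope. The theorems are proved in the Appendix.

\section{Spectral Regularization}

Let $y_i=\langle X_i,B\rangle+\epsilon_i$, $i=1,\dots,n$, where $B$ is $p_1\times p_2$ and the errors are independent normal with known variance, which we set to one. As in Theorem 3 of Zhou and Li (2012), the design matrix with rows $(\mathrm{vec}\,X_i)\T$ has orthonormal columns. Put $q=\min(p_1,p_2)$ and $d=|p_1-p_2|$. The least squares estimate is
\[
A=B+W=\sum_{i=1}^q a_i\ub_i\vb_i\T,\qquad a_1>\dots>a_q>0,
\]
where $W$ has independent standard normal entries. The nuclear norm estimate is $\widehat B_\lambda=\sum_i(a_i-\lambda)_+\ub_i\vb_i\T$, and its loss is $L(\lambda)=\|\widehat B_\lambda-B\|\F^2$. The formula of Zhou and Li reads
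\begin{equation}\label{df}
\df(\lambda)=\sum_{i:\,a_i>\lambda}\Big\{1+(a_i-\lambda)\Big(\frac d{a_i}+\sum_{j\ne i}\frac{2a_i}{a_i^2-a_j^2}\Big)\Big\}.
\end{equation}
Up to a term free of $\lambda$, we have $\AIC(\lambda)=\|A-\widehat B_\lambda\|\F^2+2\df(\lambda)$.

We let $q\to\infty$ with $p_1/p_2$ converging to a positive constant. Let $b_1\ge\dots\ge b_r>0$ be the nonzero singular values of $B$. We consider two classes of signals, with $c>0$ a constant.
\begin{itemize}
\item[(S1)] \emph{Spiked signals.} The rank $r\ge1$ is fixed, and $b_i/(p_1p_2)^{1/4}\to\theta_i\in(1,\infty)$.
\item[(S2)] \emph{Strong signals.} The rank satisfies $1\le r\le(1-c)q$, and $b_r\ge c\,r^{4/5}q^{7/10}$.
\end{itemize}
The value $\theta_i=1$ is the threshold above which a component separates from the noise spectrum.

Our results are stated in terms of a few deterministic quantities. With $q_0=q-r$, let
\[
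\nu(x)=\pi^{-1}\big\{4q_0-(x-d/x)^2\big\}_+^{1/2},\qquad x>0.
\]
This is the Marchenko--Pastur density of the noise singular values. It has total mass $q_0$ and edges $\lambda_\pm=\sqrt{q_0+d}\pm\sqrt{q_0}$. Put $\omega=0$ under (S2), and under (S1) put
\[
\omega=\sum_{i=1}^r\frac{(p_1+p_2)b_i^2+2p_1p_2}{b_i\sqrt{(b_i^2+p_1)(b_i^2+p_2)}}.
\]
Each summand decreases in $b_i$ and equals $\sqrt{p_1}+\sqrt{p_2}$ at the detection threshold. Hence $r\lambda_+-\omega\asymp r\sqrt q$ in both cases. Let $\lb<\lambda_+$ be the unique root of
\begin{equation}\label{root}
r\lambda-\omega=\int(x-\lambda)_+\,\nu(x)\,dx .
\end{equation}
Under (S2), this is the equation for the minimax threshold of Donoho and Gavish (2014). We assume throughout that $\lb\ge\lambda_-+c\sqrt q$. This is automatic when $r=o(q)$ or $p_1=p_2$.

Define
\[
\ell=\lambda_+-\lb,\qquad \rho=\nu(\lb),\qquad m=r+\int_{\lb}^\infty\nu(x)\,dx .
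\]
These are the depth of $\lb$ in the noise spectrum, the density of singular values there, and the predicted rank of $\widehat B_{\lb}$. Since $\nu(\lambda_+-t)\asymp q^{1/4}t^{1/2}$ for $0\le t\le\ell$, equation \eqref{root} gives
\begin{equation}\label{orders}
\ell\asymp r^{2/5}q^{1/10},\qquad \rho\asymp q^{1/4}\ell^{1/2}\asymp r^{1/5}q^{3/10},\qquad m\asymp\rho\ell\asymp r^{3/5}q^{2/5}.
\end{equation}
We will often use that $m\ell\asymp r\sqrt q$, that $\ell=O(\rho)$, and that $r=O(m)$ and $m=O(\rho^2)$.

\section{Degrees of Freedom}

The purpose of $\df(\lambda)$ is to cancel the optimism $\langle W,\widehat B_\lambda-B\rangle$. The relevant curve is therefore the difference
\[
\xi(\lambda)=\langle W,\widehat B_\lambda-B\rangle-\df(\lambda).
\]
It has mean zero at each fixed $\lambda$, and expanding the square gives
\begin{equation}\label{aic}
\AIC(\lambda)=L(\lambda)-2\xi(\lambda)+\|W\|\F^2 .
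\end{equation}
Our first result describes $\xi$ on windows of any width $h$ between the spacing $1/\rho$ of the singular values and the depth $\ell$.

\begin{theorem}\label{t1}
Assume (S1) or (S2). Let $\lambda_0$ and $h$ be deterministic, with $\lambda_0-\lb=o(\ell)$, $h=o(\ell)$ and $\liminf\rho h>0$. There are random variables $D$ and $K$ and a constant $c>0$ such that
\[
|\xi(\lambda_0+t)-\xi(\lambda_0)-tD|\le K\rho h\,(1+|t|/h)^{3/2}\qquad\text{for all }|t|\le c\ell,
\]
and
\[
Z=\frac{D}{\rho\sqrt{\log(\ell/h)}}\ \Rightarrow\ N(0,1).
\]
Every moment of $K$ and of $Z$ stays bounded as $q\to\infty$.
\end{theorem}

We make two remarks. First, on a window of width $h$ the linear term exceeds the remainder by the factor $\sqrt{\log(\ell/h)}$. The curve is thus asymptotically straight on each window, jumps included, although its slope keeps growing as the window shrinks. Second, the theorem gives a precise form to the contrast with the lasso drawn by Zhou and Li. For entrywise soft thresholding, the analogue of $\xi$ is a sum of independent terms with unit jumps, so its increments scale like $h^{1/2}$. Here they scale like $h\sqrt{\log(\ell/h)}$.

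\section{Tuning by AIC}

Let $\hat\lambda$ and $\lo$ be the smallest minimizers over $[0,\infty)$ of $\AIC$ and of $L$. Both exist, since the two functions are lower semicontinuous and eventually constant. Following Tibshirani and Rosset (2019), the excess degrees of freedom is
\[
\mathrm{edf}=\sum_{i=1}^n\mathrm{cov}\big(\hat y_i(\hat\lambda),y_i\big)-\E\,\df(\hat\lambda)=\E\,\xi(\hat\lambda).
\]
All consequences of tuning are governed by the single quantity
\begin{equation}\label{Pi}
\Pi=\frac{\rho^2}{5m}\log(qr^4)\ \asymp\ \Big(\frac qr\Big)^{1/5}\log q .
\end{equation}

\begin{theorem}\label{t2}
Assume (S1) or (S2). Then
\[
\sqrt{m/\Pi}\,\big(\hat\lambda-\lo\big)\Rightarrow N(0,1),\qquad
\frac{L(\hat\lambda)-\min_\lambda L(\lambda)}{\Pi}\Rightarrow\chi_1^2 .
\]
Moreover,
\[
\E L(\hat\lambda)-\min_\lambda \E L(\lambda)\sim\Pi,\qquad \mathrm{edf}\sim\Pi .
\]
\end{theorem}

The mechanism is the following. Near its minimum the loss is close to the parabola $mt^2$. By Theorem \ref{t1}, AIC adds the line $-2tD$, which moves the minimum to $D/m$ at a cost of $D^2/m$. The relevant window has width about $\rho/m\asymp1/\ell$, so $D$ has variance about $\rho^2\log\ell^2$.

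Three features deserve comment. First, the regret is smaller for signals of higher rank, although their risk is larger. Second, the minimized unbiased risk estimate is too optimistic by $2\Pi$ to leading order. It lies as far below the oracle risk as the true risk lies above it. Third, Theorem 1 of Tibshirani and Rosset (2019) bounds the excess risk by $2\,\mathrm{edf}$ for any family of estimators. Here that bound has the right order and is too large by exactly a factor of two.

\section{Examples}

For square matrices the constant in \eqref{Pi} has a closed form. Let
\[
c_*=\frac3{5\pi}\Big(\frac4{15\pi}\Big)^{1/5}\approx0.117 .
\]

\begin{corollary}
Let $p_1=p_2=q$.
\begin{itemize}
\item[(a)] Under (S1), $\Pi\sim c_*(q/r_e)^{1/5}\log q$, where $r_e=\sum_i(1-1/\theta_i)$.
\item[(b)] Under (S2) with $r=o(q)$, $\Pi\sim c_*(q/r)^{1/5}\log(qr^4)$.
\item[(c)] Under (S2) with $r/q\to\alpha\in(0,1)$, $\Pi\sim(3/\pi)\cot\varphi\,\log q$, where $\varphi\in(0,\pi/2)$ solves
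\[
\frac{\alpha}{1-\alpha}=\frac{4\sin^3\varphi}{3\pi\cos\varphi}-\frac2\pi(\varphi-\sin\varphi\cos\varphi).
\]
\end{itemize}
\end{corollary}

\noindent\textbf{Example 1: Low rank.} In cases (a) and (b), $\nu(\lambda_+-t)\sim(2/\pi)q^{1/4}t^{1/2}$ for $t=o(\sqrt q)$. Setting $r_e=r$ in case (b), equation \eqref{root} becomes $(4/15)\rho\ell^2\sim2r_e\sqrt q$. Hence $\ell\sim(15\pi r_e/4)^{2/5}q^{1/10}$ and $m\sim2\rho\ell/3$, which gives both formulas. A component just above the detection threshold contributes little to the effective rank $r_e$, so weak signals are the more expensive ones to tune.

\medskip\noindent\textbf{Example 2: Proportional rank.} In case (c), write $\lb=2\sqrt{q_0}\cos\varphi$. Then
\[
\rho=\frac2\pi\sqrt{q_0}\sin\varphi,\qquad m=r+\frac{2q_0}\pi(\varphi-\sin\varphi\cos\varphi),
\]
and \eqref{root} reads $m\lb=8q_0^{3/2}\sin^3\varphi/(3\pi)$. Thus $\rho^2/m=(3/\pi)\cot\varphi$. The angle $\varphi=\pi/4$ corresponds to $\alpha\approx0.03$ and $\Pi\approx0.95\log q$, the example of the Introduction. The angle $\varphi=\pi/3$ corresponds to $\alpha\approx0.14$ and $\Pi\approx0.55\log q$.

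\section{Discussion}

The degrees of freedom formula of Zhou and Li is discontinuous, but for the purpose of tuning it is within a logarithmic factor of being smooth. That factor appears in the variance of the selected parameter, in the regret, and in the excess degrees of freedom.

Our results assume an orthonormal design, a known variance, and a signal in class (S1) or (S2). They do not cover pure noise, undetectable components, or general signals of full rank. The remainders are smaller than the leading terms only by a power of $\log q$, so we make no claim about the accuracy of the constants at moderate sizes. Extending the limit laws to non-orthogonal designs, and in particular to $n<p_1p_2$, remains open.

\appendix
\section*{Appendix}

\subsection*{A.1\quad Conventions and tools}

All statements are for large $q$, and $C,c$ denote positive constants. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\sigma_j(\cdot)$ is the $j$th singular value, taken to be zero for $j>q$.

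We write $X=O_*(x)$ if $\|X\|_{L^k}\le C_kx$ for every $k\ge2$. Such bounds can be multiplied, by H\"older's inequality. An event is \emph{overwhelming} if its complement has probability $O(q^{-k})$ for every $k$. If $X=O_*(x)$, then for each $\varepsilon>0$ the event $|X|\le q^\varepsilon x$ is overwhelming. A variable bounded by a polynomial in $q$ and $\|W\|$ contributes negligibly to all moments off an overwhelming event, and we use this without comment.

Put $w_i=\ub_i\T W\vb_i$ and $\beta_i=\ub_i\T B\vb_i=a_i-w_i$. Let $P_1,P_2$ project onto the orthogonal complements of the column and row spaces of $B$. The nonzero singular values $s_j$ of $P_1WP_2=P_1AP_2$ are those of a $(p_1-r)\times(p_2-r)$ standard normal matrix. Let
\[
N(x)=\#\{j:s_j>x\},\qquad \ell_x=\ell+(\lb-x)_+ .
\]

\paragraph{Gaussian inequalities.} For a Lipschitz vector field $F$ of $W$, the variable $\delta(F)=\langle W,F\rangle-\mathrm{div}\,F$ has mean zero. Meyer's inequality (Nualart, 2006, Proposition 1.5.4) states that
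\begin{equation}\label{meyer}
\|\delta(F)\|_{L^k}\le C_k\big\|\,\|F\|\F+\|\nabla F\|\HS\big\|_{L^k},
\end{equation}
where HS denotes the Hilbert--Schmidt norm. For scalar Lipschitz $f$, the Poincar\'e inequality gives $\|f-\E f\|_{L^k}\le C_k\|\,\|\nabla f\|\F\|_{L^k}$ (Pisier, 1986). The constants do not depend on the dimension.

\paragraph{Rigidity.} We use Theorem 2.10 of Bloemendal et al.\ (2014) in its counting form. For fixed $\varepsilon,c>0$, overwhelmingly,
\begin{equation}\label{rigid}
s_1\le\lambda_++q^\varepsilon,\qquad \Big|N(x)-\int_x^\infty\nu\Big|\le q^\varepsilon\quad\text{for all }x\ge\lambda_-+c\sqrt q .
\end{equation}
The same holds for $W$ itself, with $r$ replaced by zero. Together with interlacing and the monotonicity of $N$, this gives, overwhelmingly,
\begin{equation}\label{count}
\begin{aligned}
r+N(x)&\ge c\,q^{1/4}\ell_x^{3/2} &&(0\le x\le\lb+\ell/2),\\
\#\{i:a_i>x\}\le 2r+N(x)&\le C q^{1/4}\ell_x^{3/2} &&(x\ge0).
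\end{aligned}
\end{equation}

\paragraph{Spectral maps.} Let $\phi$ be Lipschitz and piecewise smooth on $[0,\infty)$ with $\phi(0)=0$, and extend it as an odd function. We write $\phi'$ for its left derivative, $\phi[x,y]$ for its divided difference, and $\phi(A)=\sum_i\phi(a_i)\ub_i\vb_i\T$. The map $A\mapsto\phi(A)$ is Lipschitz. Almost surely its derivative is diagonal in an orthonormal basis, with eigenvalues
\begin{equation}\label{eig}
\phi'(a_i),\qquad \phi[a_i,a_j]\ \text{ and }\ \phi[a_i,-a_j]\quad(i<j),\qquad \phi[a_i,0]\quad(d\text{ times each}).
\end{equation}
This is the Daleckii--Krein formula for the symmetric dilation of $A$; see also Cand\`es et al.\ (2013). Let $\mathcal X$ be the multiset consisting of the numbers $\pm a_i$ and $d$ zeros. Then
\begin{equation}\label{Delta}
\Delta(\phi):=\delta(\phi(A))=\sum_i\phi(a_i)\Big\{w_i-\sum_{x\in\mathcal X,\ x\ne\pm a_i}\frac1{a_i-x}\Big\}-\sum_i\phi'(a_i).
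\end{equation}
For $f_\lambda(x)=(x-\lambda)_+$, the eigenvalues \eqref{eig} lie in $[0,1]$, are nonincreasing in $\lambda$, and sum to \eqref{df}. Thus $\df$ is nonincreasing, and $\xi(\lambda)=\Delta(f_\lambda)-\langle W,B\rangle$ for every $\lambda$.

\subsection*{A.2\quad The loss}

Differentiation gives
\begin{equation}\label{Lprime}
L'(\lambda)=2\sum_{i:\,a_i>\lambda}(\lambda-w_i).
\end{equation}
Define $\omega_*=\E\sum_{i\le r}w_i$ and
\[
M(\lambda)=r\lambda-\omega_*-\sum_j(s_j-\lambda)_+,\qquad S(\lambda)=\sum_{i>r,\ a_i>\lambda}\beta_i .
\]

\begin{lemma}\label{l1}
Let $\lambda_1=\sqrt{p_1}+\sqrt{p_2}+c_1\sqrt q$ with $c_1>0$ small. There is a variable $\mathcal E=O_*(\rho)$ such that, overwhelmingly, $\|W\|\le\lambda_1\le a_r-c_1\sqrt q$ and
\[
|S(\lambda)|+|L'(\lambda)/2-M(\lambda)|\le\mathcal E\,(\ell_\lambda/\ell)^{1/2}\qquad\text{for all }0\le\lambda\le\lambda_1 .
\]
Moreover, $\omega_*=\omega+o(r\sqrt q)$.
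\end{lemma}

\begin{proof}
For $\lambda<a_r$, \eqref{Lprime} gives
\begin{equation}\label{three}
L'(\lambda)/2-M(\lambda)=S(\lambda)+\Big(\omega_*-\sum_{i\le r}w_i\Big)+\sum_j\{(s_j-\lambda)_+-(a_{r+j}-\lambda)_+\}.
\end{equation}
We bound the three terms separately.

Let $F_j$ denote the sum of the $j$ largest singular values. For a matrix $Y$ with gap $\gamma=\sigma_r(Y)-\sigma_{r+1}(Y)>0$, let $R$ be the sum of the outer products of its top $r$ singular vector pairs. Let $R'$ be the same for $Y+E$. If $t_i$ are the diagonal entries of $R'$ in the singular bases of $Y$, then $|t_i|\le1$ and $\sum_i|t_i|\le r$. Hence
\[
\tfrac\gamma2\|R'-R\|\F^2=\gamma\sum_{i\le r}(1-t_i)\le\langle Y,R-R'\rangle\le\langle E,R'-R\rangle\le\|E\|\,\|R'-R\|_* .
\]
Since $R'-R$ has rank at most $2r$, it follows that
\begin{equation}\label{pert}
\|R'-R\|_*\le\frac{4r\|E\|}\gamma,\qquad 0\le F_r(Y+E)-F_r(Y)-\langle E,R\rangle\le\frac{4r\|E\|^2}\gamma .
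\end{equation}

\emph{Case (S2).} Here $b_r/\sqrt q\to\infty$, which gives the bounds on $\|W\|$ and $a_r$. Also $r\|W\|^2/b_r=O_*(\rho)$. Let $\hat P_1,\hat P_2$ project onto the complements of the top $r$ left and right singular vectors of $A$. Since $a_{r+1}\le\|W\|$, both $\|\hat P_1B\|$ and $\|B\hat P_2\|$ are at most $2\|W\|$. Using $B=BB^+B$, we get
\[
\|\hat P_1B\hat P_2\|\le4\|W\|^2/b_r,\qquad \|\hat P_j-P_j\|\le2\|W\|/b_r .
\]
These matrices have ranks at most $r$ and $2r$. Therefore $\sum_{i>r}|\beta_i|\le\|\hat P_1B\hat P_2\|_*=O_*(\rho)$, and by Mirsky's inequality,
\[
\sum_j|a_{r+j}-s_j|\le\|\hat P_1A\hat P_2-P_1WP_2\|_*\le12r\|W\|^2/b_r=O_*(\rho).
\]
By \eqref{pert} with $Y=B$ and $E=W$, the sum $\sum_{i\le r}w_i$ is a $N(0,r)$ variable plus $O_*(\rho)$. So it is $O_*(\rho)$, and $\omega_*=O(\rho)=o(r\sqrt q)$.

\emph{Case (S1).} Theorem 2.8 and Section 3.1 of Benaych-Georges and Nadakuditi (2012) show that, for fixed $\tau$ near one and $i\le r$,
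\begin{equation}\label{bgn}
\sigma_i(B+\tau W)=b_i^{-1}\sqrt{(b_i^2+\tau^2p_1)(b_i^2+\tau^2p_2)}+o_P(\sqrt q).
\end{equation}
Singular values are Lipschitz in $W$, so the error is also $o(\sqrt q)$ in mean and overwhelmingly. This gives the bound on $a_r$, and hence $a_r-a_{r+1}\ge c_1\sqrt q$. By \eqref{pert}, overwhelmingly, for all $\epsilon$,
\begin{equation}\label{quot}
\Big|F_r(A+\epsilon W)-F_r(A)-\epsilon\sum_{i\le r}w_i\Big|\le C\epsilon^2\sqrt q .
\end{equation}
The quotient $\{F_r(A+\epsilon W)-F_r(A)\}/\epsilon$ is $C/\epsilon$-Lipschitz in $W$ for $0<\epsilon\le1$. Taking $\epsilon=q^{-1/4}$ shows that $\sum_{i\le r}w_i-\omega_*=O_*(q^{1/4})=O_*(\rho)$. Next take $\epsilon$ fixed, use \eqref{bgn}, and let $\epsilon\to0$. This gives $\omega_*=\omega+o(\sqrt q)$, because $\omega$ is the derivative at $\tau=1$ of the sum of the main terms in \eqref{bgn}.

By interlacing, both $s_j$ and $\sigma_{r+j}(B+\tau W)/\tau$ lie in the interval $[\sigma_{j+2r}(W),\sigma_j(W)]$, for every $\tau>0$. If $W$ has $k\ge1$ singular values above $\lambda$, then the first $k$ of these intervals have total length at most
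\[
2r\{\|W\|-\sigma_{k+2r}(W)\}\le C\ell_\lambda .
\]
The last inequality follows from rigidity when $\lambda\ge\lambda_+-c\sqrt q$, and from $\|W\|\le C\sqrt q$ otherwise. So the third term of \eqref{three} is at most $C\ell_\lambda\le Cq^{1/4}\ell_\lambda^{1/2}$ in absolute value.

Finally, let $k'\le k$ be the number of $i>r$ with $a_i>\lambda$, and put $\Phi(\epsilon)=(F_{r+k'}-F_r)(A+\epsilon W)$. For $|\epsilon|\le1/2$, the convexity of $F_{r+k'}$, \eqref{quot}, and the interlacing bound give
\[
\Phi(0)+\epsilon\sum_{r<i\le r+k'}w_i-C\epsilon^2\sqrt q\ \le\ \Phi(\epsilon)\ \le\ (1+\epsilon)\{\Phi(0)+C\ell_\lambda\}.
\]
Since $\Phi(0)=\sum_{r<i\le r+k'}a_i$, this says $-\epsilon S(\lambda)\le C(\ell_\lambda+\epsilon^2\sqrt q)$. Taking $\epsilon=\pm c\,\ell_\lambda^{1/2}q^{-1/4}$ yields $|S(\lambda)|\le Cq^{1/4}\ell_\lambda^{1/2}\le C\rho(\ell_\lambda/\ell)^{1/2}$.
\end{proof}

\subsection*{A.3\quad Local estimates}

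For $z$ with $\eta=\mathrm{Im}\,z>0$, put
\[
G(z)=\sum_{x\in\mathcal X}\frac1{z-x},\qquad \Lambda(z)=\sum_{x\in\mathcal X}\frac1{|z-x|^2}=-\frac{\mathrm{Im}\,G(z)}\eta .
\]
Suppose that $\phi(x)=\phi_0(x)-\phi_0(-x)$, where $|\phi_0(x)|\le|z-x|^{-1}$ and $|\phi_0[x,y]|\le|z-x|^{-1}|z-y|^{-1}$. Then \eqref{meyer} and \eqref{eig} give
\begin{equation}\label{key}
\|\Delta(\phi)\|_{L^k}\le C_k\big(1+\|\Lambda(z)\|_{L^k}\big).
\end{equation}

\begin{lemma}\label{l2}
There is $c_0>0$ such that, uniformly over $|z-\lb|\le4c_0\ell$ and $\eta\ge1/q$,
\[
G(z)=z-i\pi\rho\,\{1+O(|z-\lb|/\ell)\}+O_*(1/\eta).
\]
In particular, if $\eta\ge c/\rho$, then $G(z)-z=O_*(\rho)$ and $\Lambda(z)=O_*(\rho/\eta)$.
\end{lemma}

\begin{proof}
Write $G=2g+d/z$, where $g=\sum_iz/(z^2-a_i^2)$, and let $Q(y)=y^2-(z-d/z)y+q_0$. One root of $Q$ is $g_0=\int z(z^2-x^2)^{-1}\nu(x)\,dx$, and the other is $g_1=q_0/g_0$, which lies in the upper half plane. We have
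\[
(g_1-g_0)^2=(z^2-\lambda_+^2)(z^2-\lambda_-^2)/z^2 ,
\]
and $\lb$ is at distance at least $c\ell$ from the zeros and the pole of this function. Hence
\[
g_1-g_0=i\pi\rho\,\{1+O(|z-\lb|/\ell)\},\qquad 2g_0+d/z=z-(g_1-g_0).
\]
It therefore suffices to show that $X=|g-g_0|$ is $O_*(1/\eta)$.

Since $\mathrm{Im}(g_0+g_1)>0$, for small $c_0$ we have $\mathrm{Im}\,g_1\ge\rho$ and $|g_1-g_0|\le4\rho$. As $\mathrm{Im}\,g\le0$, it follows that
\begin{equation}\label{stab}
|Q(g)|=X\,|g-g_1|\ge X(X+\rho)/6,\qquad \eta\Lambda\le2X+4\rho .
\end{equation}

Take $\phi(x)=x/(z^2-x^2)$. Summing \eqref{eig} gives $\mathrm{div}\,\phi(A)=g^2+dg/z+\sum_i\phi(a_i)^2$. Substituting $w_i=a_i-\beta_i$ for $i>r$ in \eqref{Delta}, we obtain the loop equation
\[
Q(g)=-\Delta(\phi)-\sum_i\phi(a_i)^2+\sum_{i\le r}\Big\{w_i\phi(a_i)-\frac{z^2}{z^2-a_i^2}\Big\}-\sum_{i>r}\beta_i\phi(a_i).
\]
The first term is controlled by \eqref{key}, and the second is at most $\Lambda$ in modulus. On the event of Lemma \ref{l1}, we have $|z-a_i|\ge ca_i$ and $a_i\ge cb_r$ for $i\le r$. So the third term is $O(r\sqrt q/b_r)=O(\rho/\ell)$ in both cases. The fourth sum equals $\int_0^{\lambda_1}\phi'(x)S(x)\,dx$, whose modulus is at most
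\[
\mathcal E\int_0^{\lambda_1}|z-x|^{-2}(\ell_x/\ell)^{1/2}\,dx\le C\mathcal E/\eta .
\]
Since $\eta\le C\rho$, these bounds and \eqref{stab} give
\[
\max\big(\|X\|_{L^k}^2,\ \rho\|X\|_{L^k}\big)\le6\|Q(g)\|_{L^k}\le C_k\big(\|X\|_{L^k}+\rho\big)/\eta .
\]
Hence $\|X\|_{L^k}\le C_k/\eta$.
\end{proof}

\begin{lemma}\label{l3}
Let $I\subset[\lb-c_0\ell,\lb+c_0\ell]$ be an interval of length $h\ge c/\rho$. Let $\mathcal F_I$ be the class of piecewise smooth $1$-Lipschitz functions on $[0,\infty)$ that vanish outside $I$.
\begin{itemize}
\item[(a)] For each $\phi\in\mathcal F_I$, $\Delta(\phi)=O_*(\rho h)$.
\item[(b)] If $h\le1/\rho$, then $\sup_{\phi\in\mathcal F_I}|\Delta(\phi)|=O_*(1)$.
\item[(c)] The supremum distance on $I$ between $\xi$ and its chord over $I$ is $O_*(\rho h)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z$ be the midpoint of $I$ plus $ih$, and let $J$ be the interval of length $2h$ concentric with $I$.

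(a) Extend $\phi$ by zero to the real line. Treating points inside and outside $J$ separately gives $|\phi(x)|\le Ch^2|z-x|^{-1}$ and $|\phi[x,y]|\le Ch^2|z-x|^{-1}|z-y|^{-1}$. Now apply \eqref{key} and Lemma \ref{l2}.

(b) The number $n_J$ of singular values in $J$ is at most $Ch^2\Lambda(z)=O_*(1)$. In \eqref{Delta}, the terms with $x\in J$ pair up into divided differences. Together with $\sum_i\phi'(a_i)$, they contribute at most $n_J^2$.

For $a_i\in I$, replacing $a_i$ by $z$ in the remaining inner sum gives
\[
\sum_{x\notin J,\ x\ne-a_i}\frac1{a_i-x}=G(z)+O\big(h\Lambda(z)+1\big)=a_i+O_*(\rho),
\]
uniformly in $i$. Since $|\phi|\le h$ and $w_i=a_i-\beta_i$, the rest of \eqref{Delta} is $-\sum_i\phi(a_i)\beta_i+O_*(\rho h)$, uniformly in $\phi$. By Lemma \ref{l1}, overwhelmingly, $|\sum_i\phi(a_i)\beta_i|=|\int_I\phi'S|\le Ch\mathcal E$, which is $O_*(1)$.

(c) If $I=[x,x+h]$ and $\lambda=x+\theta h$, then $\xi(\lambda)$ minus its chord equals
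\[
\Delta\big(f_\lambda-(1-\theta)f_x-\theta f_{x+h}\big),
\]
and the argument belongs to $\mathcal F_I$. Bisect $I$ until the pieces have length at most $1/\rho$, and interpolate $\xi$ linearly on the pieces at each stage. At stage $j$ the interpolant changes by at most the maximum of $2^j$ variables covered by (a). This maximum has $L^k$ norm at most $C_k2^{j/k}\rho h2^{-j}$. By (b), the final interpolant is within $C_k(1+\rho h)^{1/k}$ of $\xi$ in $L^k$. The sum of these bounds is at most $C_k\rho h$.
\end{proof}

\subsection*{A.4\quad Proof of Theorem \ref{t1}}

Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
\[
\psi(x)=\Psi\{(x-\lambda_0)/h\},\qquad D=-\Delta(\psi),\qquad H=\log(\ell/h),\qquad h_j=2^jh .
\]

\emph{Step 1: The remainder.} For $h_j\le c_0\ell/2$, the chord of $\xi$ over $I_j=[\lambda_0-h_j,\lambda_0+h_j]$ has slope $-\Delta(\chi_j)$. Here $\chi_j$ rises linearly from $0$ to $1$ across $I_j$ and is constant on either side. The functions $\chi_0-\psi$ and $\chi_j-\chi_{j-1}$ vanish outside $I_0$ and $I_j$, and have Lipschitz constants $C/h$ and $C/h_j$. By Lemma \ref{l3}(a), the slope is therefore $D+O_*((j+1)\rho)$. By Lemma \ref{l3}(c),
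\[
\sup_{|t|\le h_j}|\xi(\lambda_0+t)-\xi(\lambda_0)-tD|=O_*\big((j+1)\rho h_j\big).
\]
Since $\sum_j(j+1)2^{-j/2}<\infty$, the stated bound holds for $|t|\le c_0\ell/4$ with $K=O_*(1)$.

\emph{Step 2: The variance.} Let $V=\|\psi(A)\|\F^2+\|\nabla\psi(A)\|\HS^2$. We claim that
\begin{equation}\label{V}
V=O_*(\rho^2H),\qquad \E|V-\rho^2H|=o(\rho^2H).
\end{equation}
By \eqref{count}, the number $m_+$ of singular values above $\lambda_0-h$ is $O_*(m)$. As $\lambda_0-h\ge c\sqrt q$, the terms $\psi(a_i)^2$, $\psi[a_i,-a_j]^2$ and $\psi[a_i,0]^2$ contribute at most $Cm_+=O_*(\rho^2)$ in total.

By Lemma \ref{l2}, the number of singular values within $4h_j$ of $\lambda_0$ is $O_*(\rho h_j)$ when $h_j\le c_0\ell$. Hence the terms $\psi'(a_i)^2$, and the terms $\psi[a_i,a_k]^2$ with both points within $4h$ of $\lambda_0$, contribute $O_*(\rho^2)$.

Any other pair $i<k$ with $\psi[a_i,a_k]\ne0$ has $a_i>\lambda_0-h$ and $a_k<\lambda_0+h$. It therefore satisfies
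\[
a_i-a_k\ge\tfrac34\varsigma,\qquad\text{where }\varsigma=\max(|a_i-\lambda_0|,|a_k-\lambda_0|).
\]
The pairs with $\varsigma>c_0\ell$ contribute at most $Cm_+\Lambda(\lambda_0+ic_0\ell)=O_*(m\rho/\ell)=O_*(\rho^2)$. For $j\ge2$ with $h_j\le c_0\ell$, let $V_j$ be the contribution of the pairs with $h_j<\varsigma\le2h_j$. Then $V_j=O_*(\rho^2)$, and there are $H/\log2+O(1)$ such $j$. This proves the first part of \eqref{V}.

Now take any sequence $j\to\infty$ with $h_j/\ell\to0$, and let $\mu_j$ put mass $1/(\rho h_j)$ at each point $(x-\lambda_0)/h_j$, $x\in\mathcal X$. For fixed $\zeta$ in the upper half plane, Lemma \ref{l2} gives
\[
\int\mathrm{Im}\frac1{x-\zeta}\,d\mu_j(x)=-\rho^{-1}\mathrm{Im}\,G(\lambda_0+h_j\zeta)\to\pi\quad\text{in probability}.
\]
Hence $\mu_j$ converges vaguely in probability to Lebesgue measure. The quantity $V_j/\rho^2$ is the integral against $\mu_j\otimes\mu_j$ of
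\[
\{\Psi(2^jx)-\Psi(2^jy)\}^2/(x-y)^2\quad\text{over}\quad\{x>y,\ 1<\max(|x|,|y|)\le2\}.
\]
This integrand is uniformly bounded. Outside a shrinking neighbourhood of the axes it equals $1_{\{x>0>y\}}(x-y)^{-2}$. Therefore
\[
V_j/\rho^2\to2\int_1^2\!\int_0^x\frac{dy\,dx}{(x+y)^2}=\log2
\]
in probability, and by the moment bound also in $L^1$. Because the sequence was arbitrary, the convergence is uniform over all but $o(H)$ of the indices $j$. This completes the proof of \eqref{V}. By \eqref{meyer}, we also have $Z=O_*(1)$.

\emph{Step 3: Normality.} The field $F=\psi(A)$ is smooth, with bounded derivatives for each $q$. Direct differentiation gives
\[
\langle F,\nabla\delta(F)\rangle=\|F\|\F^2+\mathrm{tr}\{(\nabla F)^2\}+\delta\big(\nabla F[F]\big).
\]
Here $\nabla F$ is self-adjoint. Also $\nabla F[F]=(\psi\psi')(A)$, because moving $A$ in the direction $F$ changes only its singular values. So the right side equals $\Gamma=V+\Delta(\psi\psi')$.

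The function $\psi\psi'$ vanishes outside $I_0$ and is $Ch^{-2}$-Lipschitz. By Lemma \ref{l3}(a), $\Delta(\psi\psi')=O_*(\rho/h)=O_*(\rho^2)$. Hence $\Gamma/(\rho^2H)\to1$ in $L^1$. Gaussian integration by parts now gives
\[
\frac d{dt}\E e^{itZ}=-t\,\E\Big(e^{itZ}\frac{\Gamma}{\rho^2H}\Big)=-t\,\E e^{itZ}+o(1),
\]
locally uniformly in $t$. Thus $\E e^{itZ}\to e^{-t^2/2}$. \qed

\subsection*{A.5\quad Proof of Theorem \ref{t2}}

\emph{Step 1: A deterministic centre.} We have $M'=r+N$. By \eqref{root}, \eqref{rigid} and Lemma \ref{l1}, $\E M(\lb)=o(m\ell)$. By \eqref{rigid}, overwhelmingly,
\[
M'(x)=m\{1+o(1)+O(|x-\lb|/\ell)\}\qquad\text{for }|x-\lb|\le c_0\ell .
\]
So the root $\lambda_*$ of $\E M$ satisfies $\lambda_*-\lb=o(\ell)$. The squared gradient of $M(\lambda_*)$ in $W$ has size $N(\lambda_*)=O_*(m)$, and the Poincar\'e inequality gives $M(\lambda_*)=O_*(\sqrt m)=O_*(\rho)$.

Integrating the estimate of Lemma \ref{l1}, we find that overwhelmingly, for $|t|\le c_2\ell$,
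\begin{equation}\label{parab}
|L(\lambda_*+t)-L(\lambda_*)-mt^2|\le mt^2(\varepsilon_q+C|t|/\ell)+\mathcal E'|t| .
\end{equation}
Here $\varepsilon_q\to0$ is deterministic and $\mathcal E'=O_*(\rho)$. We fix $c_2\le c_0/4$ so small that the bracket is at most $1/2$.

\emph{Step 2: Localization.} We show that $\hat\lambda$ and $\lo$ are overwhelmingly within $c_2\ell$ of $\lambda_*$.

First, both are at most $C_0\sqrt q$ for a large constant $C_0$. For $\lo$ this holds because, by \eqref{Lprime}, $L$ is nondecreasing beyond $\|W\|\le\lambda_1$. For $\hat\lambda$ under (S1), it holds because $a_1\le C_0\sqrt q$. Under (S2), any $\lambda>C_0\sqrt q$ satisfies
\[
\AIC(\lambda)\ge rC_0^2q+\sum_{i>r}a_i^2>r\lambda_1^2+\sum_{i>r}a_i^2+2r(p_1+p_2)\ge\AIC(\lambda_1).
\]

Now let $0\le\lambda\le C_0\sqrt q$ with $t=|\lambda-\lambda_*|\ge c_2\ell$, and put $\mu=q^{1/4}\ell_\lambda^{3/2}\ge cm$. Overwhelmingly, for all such $\lambda$,
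\begin{equation}\label{drift}
L(\lambda)-L(\lambda_*)\ge c\,\mu\ell t .
\end{equation}
To see this for $\lambda\le\lambda_1$, note that the lower bound on $M'$ in \eqref{count} gives
\[
\int_{\lambda_*}^\lambda\{M(x)-M(\lambda_*)\}\,dx\ge c\,\mu\ell t .
\]
The errors from Lemma \ref{l1} and from $M(\lambda_*)$ are at most $q^\varepsilon q^{1/4}\ell_\lambda^{1/2}t\le q^\varepsilon\mu t/\ell$, which is negligible. For $\lambda>\lambda_1$, use the monotonicity of $L$ and $\lambda_1-\lambda_*\ge c\sqrt q$. This localizes $\lo$.

Next let $\phi=|f_\lambda-f_{\lambda_*}|$ on $[0,\infty)$. It is nondecreasing, $1$-Lipschitz and bounded by $t$. By \eqref{count}, it is nonzero at $\bar m=O_*(\mu)$ singular values. The eigenvalues \eqref{eig} lie in $[0,1]$, so
\[
\|\nabla\phi(A)\|\HS^2\le\mathrm{div}\,\phi(A)\le t\bar m\|W\|+|\Delta(\phi)|,\qquad \|\phi(A)\|\F^2\le t^2\bar m .
\]
Meyer's inequality then gives $\|\Delta(\phi)\|_{L^k}^2\le C_k(\mu t\sqrt q+\|\Delta(\phi)\|_{L^k})$. Since $\mu t\ge cm\ell\ge c\sqrt q$, we conclude that
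\[
\xi(\lambda)-\xi(\lambda_*)=\pm\Delta(\phi)=O_*(\mu t).
\]
This is smaller than \eqref{drift} by the factor $\ell\ge cq^{1/10}$.

Apply Markov's inequality and a union bound on a grid of mesh $q^{-2}$ that contains the endpoints of the two ranges of $\lambda$. If $\lambda'$ is the first grid point at or above $\lambda$, then $\xi(\lambda)\le\xi(\lambda')+\|W\|/q$, because $\df$ is nonincreasing. Hence, overwhelmingly, $2\{\xi(\lambda)-\xi(\lambda_*)\}<c\,\mu\ell t$ for all $\lambda$ under consideration. By \eqref{aic}, this localizes $\hat\lambda$.

\emph{Step 3: The local problem.} Apply Theorem \ref{t1} with $\lambda_0=\lambda_*$ and $h=\rho/m$. This is permitted because $\rho h\asymp(q/r)^{1/5}$ and $h\asymp1/\ell$. By \eqref{orders},
\[
H=\log(\ell/h)=\tfrac15\log(qr^4)+O(1),\qquad\text{so}\qquad \Pi':=\rho^2H/m\sim\Pi .
\]
Write $\lambda=\lambda_*+\tau h\sqrt H$, and let $\hat\tau$ and $\tau_{\mathrm{or}}$ correspond to $\hat\lambda$ and $\lo$. By \eqref{parab} and Theorem \ref{t1}, overwhelmingly and uniformly over $|\lambda-\lambda_*|\le c_2\ell$,
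\begin{align}
\{L(\lambda)-L(\lambda_*)\}/\Pi'&=\tau^2\{1+\vartheta(\tau)\}+O_*(H^{-1/2})\,|\tau|,\label{e1}\\
\{\xi(\lambda)-\xi(\lambda_*)\}/\Pi'&=\tau Z+O_*(H^{-1/4})\,(1+|\tau|)^{3/2}.\label{e2}
\end{align}
Here $|\vartheta|\le1/2$, and $\vartheta\to0$ uniformly on bounded sets.

On this event, comparison with $\tau=0$ gives $\hat\tau=O_*(1)$, $\tau_{\mathrm{or}}=O_*(H^{-1/2})$, and $L(\lambda_*)-L(\lo)=O_*(\Pi'/H)$. By \eqref{aic}, the normalized increment of AIC equals $(\tau-Z)^2-Z^2+o_P(1)$ uniformly on bounded sets. Hence $\hat\tau-Z\to0$ in probability. Since $h^2H=\Pi'/m$, the limit law of $\hat\lambda-\lo$ follows. Substituting $\hat\tau$ in \eqref{e1} and \eqref{e2} gives
\begin{equation}\label{final}
\frac{L(\hat\lambda)-L(\lo)}{\Pi'}=Z^2+o_P(1),\qquad \frac{\xi(\hat\lambda)-\xi(\lambda_*)}{\Pi'}=Z^2+o_P(1),
\end{equation}
which proves the $\chi_1^2$ limit.

Both ratios in \eqref{final} are $O_*(1)$ on the overwhelming event. Off it, they are bounded by a polynomial in $q$ and $\|W\|$, because $\|A-\widehat B_{\hat\lambda}\|\F^2\le\AIC(0)=2p_1p_2$ and $\|A-\widehat B_{\lambda_*}\|\F^2\le q\lambda_*^2$. They are therefore uniformly integrable, and their means tend to one. Since $\E\xi(\lambda_*)=0$, we obtain $\mathrm{edf}\sim\Pi$. Finally,
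\[
\E L(\lo)\le\min_\lambda\E L(\lambda)\le\E L(\lambda_*)=\E L(\lo)+O(\Pi/H),
\]
so the excess risk is also asymptotic to $\Pi$. \qed

\end{document}
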